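# Block-Wise Relevancy Pruning Can Require Non-Elementarily Many Examples to Learn a Two-Literal Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

The propositionalization algorithm RelF discards irrelevant building blocks of acyclic features without losing any relevant attribute of the training sample. We show that this guarantee does not extend to unseen examples, even for templates with a single unary root. Attach to each of the $N$ top-level objects of a sample a random tree of size $O(\log N)$ and depth $\log^*N+O(1)$, independent of the labels. With high probability, pruning then deletes every original top-level block that is not true of all objects of one class.

For a two-literal target, two objects per example, and templates that declare each predicate once, we determine the cost in examples. It is governed by the width $w$ of the subsumption order on blocks, which can be a tower in the template depth. Label-independent noise can reduce every classifier over the surviving features to chance with up to about $(\ln2)^2w/\ln w$ examples per class. Beyond about $(\pi^2/6)w/\ln w$, the target survives with high probability. These are the exact thresholds for $w$ Boolean and $w$ ordinal noise attributes, respectively. Over arbitrary distributions, the sample complexity at small constant error is $\Theta(w)$.

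## 1. Introduction

A propositionalization system turns relational examples into a table of Boolean attributes, from which a learner builds a classifier. The attributes are first-order features, chosen on a training sample and later evaluated on new examples. Kuželka and Železný (2009; 2011) assemble acyclic features from blocks. Their algorithm RelF deletes a block when other blocks do at least as well on the terms of the sample, which lifts the relevancy of Lavrač et al. (1999) from attributes to blocks. By Theorem 4.4 of the 2009 paper, every relevant column of the training table is still produced. Their experiments identify this filter as the source of RelF's efficiency.

The natural strengthening is a guarantee on new examples: if a short feature defines the class, then a moderate sample should leave a good classifier available. Without pruning this holds, because a shortest consistent feature generalizes (Blumer et al., 1989).

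The closest negative result we know is due to ten Cate et al. (2023). They show that returning a most general, a most specific or a shallowest consistent tree-shaped concept is not sample-efficient. Funk et al. (2026) give further positive and negative results for richer description logics. The lower bounds of ten Cate et al. concern the choice of a final hypothesis, and choosing a shortest one avoids them.

We show that after relevancy pruning no choice helps. Our lower bounds hold for one fixed target with two literals, for every order of deletion, and for every classifier over the surviving features. The noise that causes the failure can be independent of the labels and of logarithmic size.

Section 2 describes the pruning. Theorem 3.1 in Section 3 shows that small random trees erase the original blocks of any sample, apart from blocks true of a whole class, and Proposition 3.2 shows that their size and depth are optimal. The remaining sections assume that each predicate is declared once. For examples with two objects, Theorem 4.3 locates the sample size at which label-independent noise becomes harmless, and Theorem 5.1 gives the distribution-free sample complexity. Theorem 6.1 shows that no rule which ignores the root facts can always combine RelF's savings with generalization. Section 7 concludes.

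## 2. Pruning

We use the setting of Kuželka and Železný (2009), with an empty background theory. A *template* is a finite set of declarations such as $hasLoad(+c,-l)$. Each argument has a type and is an input ($+$) or an output ($-$). A declaration has at most one input, and the relation leading from input types to output types is acyclic. Throughout, the only declaration without an input is $hasCar(-c)$.

We write $\log$ for $\log_2$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*x=\min\{i:\mathrm{tow}(i)\ge x\}$.

**Definition 2.1 (Block)** *A block of type $t$ consists of a literal with distinct variables, declared with input type $t$, and a nonempty set of blocks of the appropriate type grafted on each of its output variables. A feature is a conjunction $hasCar(C)\wedge\Gamma(C)$, where $\Gamma$ is a nonempty set of blocks of type $c$.*

Blocks are the pos features with one root literal that RelF builds. We identify them up to renaming, so a template has finitely many.

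An example is a finite set of ground facts, and distinct examples in a sample have disjoint terms. A block *holds* at a term if it is satisfied with its input bound to that term. We write $\mathrm{dom}^+(G)$ and $\mathrm{dom}^-(G)$ for the terms of positive and negative examples at which $G$ holds. The domain of a set of blocks is the intersection of their domains. A *car* is a term satisfying $hasCar$. An *object* is a car or a term at which some block of type $c$ holds.

**Definition 2.2 (Run)** *A nonempty set $\Gamma$ of blocks $+$-dominates a block $G$ of the same type if*
$$\mathrm{dom}^+(G)\subseteq\mathrm{dom}^+(\Gamma)\quad\text{and}\quad\mathrm{dom}^-(\Gamma)\subseteq\mathrm{dom}^-(G).$$
*Exchanging the signs defines $-$-domination. A block $G$ is irrelevant in a set $S$ if, for each sign, a subset of $S\setminus\{G\}$ dominates it.*

*A run processes the types bottom-up. The candidates of a type are the blocks whose grafted sets consist of retained blocks. Irrelevant candidates are deleted one at a time until none is left, and the rest are retained. A feature is available if its blocks of type $c$ are retained. A pruned classifier is any function of the truth values of the available features.*

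Domination is the condition in Theorem 4.4 of the 2009 paper. RelF's removal of H-reducible blocks and of blocks with equal domains is a special case of deletion. The order of deletion is arbitrary, so ties may be broken by size or with knowledge of the target. Our results also hold if every $+$-dominated block is deleted: simply omit the arguments for the other sign.

The first lemma restates the completeness of RelF.

**Lemma 2.3** *After any run, every block $G$ is $+$-dominated by a set of retained blocks. Hence, if $G$ fails at a term $y$ of a negative example, some retained block $R$ of the same type fails at $y$ and has $\mathrm{dom}^+(R)\supseteq\mathrm{dom}^+(G)$. The same holds with the signs exchanged.*

**Proof** Use induction on types. Replace each block grafted in $G$ by a retained set that $+$-dominates it. Grafting is monotone in the domains, so the resulting candidate $+$-dominates $G$. Whenever a member of a dominating set is deleted, replace it by the set that $+$-dominates it. The new set still $+$-dominates $G$. ∎

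Call a sample *separated* if, for every object $y$, some block of type $c$ fails at $y$ and holds at all objects of the other class.

**Lemma 2.4** *Suppose that both classes contain objects.*

*(i) Let $G$ have type $c$. Suppose that at every negative object some block $G'$ of type $c$ with $\mathrm{dom}^+(G')\supsetneq\mathrm{dom}^+(G)$ fails, and likewise with the signs exchanged. Then no run retains $G$.*

*(ii) If the sample is separated and has $N$ objects, every run retains at most $N$ blocks of type $c$. Each of them holds at all objects of one class.*

**Proof** (i) For each negative object $y$, Lemma 2.3 gives a retained block $R_y$ that fails at $y$ and has $\mathrm{dom}^+(R_y)\supsetneq\mathrm{dom}^+(G)$. These blocks differ from $G$, and their conjunction has empty negative domain. So they $+$-dominate $G$. The other sign is symmetric.

(ii) For each object $y$, Lemma 2.3 gives a retained block $R_y$ that fails at $y$ and holds at all objects of the other class. The $R_y$ with $y$ negative together $+$-dominate every block of type $c$, and those with $y$ positive $-$-dominate it. So no other block of type $c$ is retained. ∎

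**Running Example** In the *red-car problem*, every example has two cars. Exactly one is red in a positive example, none is red in a negative example, and the classes are equally likely. The target is
$$F^*=hasCar(C)\wedge red(C).$$
The template consists of $hasCar(-c)$, $red(+c)$ and a set $\sigma$ of declarations of other predicates, the *noise template*. A *tag* is a finite set of facts over $\sigma$ with a distinguished root term. Each car is the root of its own tag, drawn independently from a distribution $\nu$.

If $red(C)$ is deleted, the available features depend only on the tags. Every pruned classifier then has error exactly $1/2$. In the other direction, $\mathrm{dom}^-(red)$ is empty, so Definition 2.2 gives:

> (★) If some negative car satisfies every $\sigma$-block of type $c$ that holds at all red cars, then every run retains $red(C)$.

## 3. Tags

Let $\sigma_h$ consist of the declarations
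$$a_1(+t_0),\dots,a_{16}(+t_0),\qquad e_i(+t_i,-t_{i-1})\quad(1\le i\le h),$$
where $t_h=c$ and all other names are new. A *shape* is a sequence $(b_1,\dots,b_h)$. A random tag of height $0$ is a term satisfying all the $a_j$ except one, chosen uniformly. A random tag of height $i$ is a term with $b_i$ children under $e_i$, each the root of an independent random tag of height $i-1$.

**Theorem 3.1** *Let $\tau$ be a template, and take a sample with at most $N$ objects, at least one in each class. Let $0<\delta\le1/8$ and $L=\log(N^2/\delta)$. There is a shape, depending only on $L$, with at most $2L$ leaves and height $h\le\log^*L+1$, for which the following holds.*

*Add $\sigma_h$ to $\tau$ and give every object an independent random tag. With probability at least $1-\delta$, every run retains at most $N$ blocks of type $c$, each true at all objects of one class. In particular, if no $\tau$-block of type $c$ is true at all objects of one class, then no available feature mentions any predicate of $\tau$ other than $hasCar$.*

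The proof pairs each tag with a block that fails on it. Such pairs are a case of the simulation duals of ten Cate et al. (2023). The amplification is in the spirit of Valiant (1984).

**Proof** For a tag $T$ of height $0$, let $F_T=a_j(X)$, where $a_j$ is the missing attribute. For a tag of height $i$ with subtags $T_1,\dots,T_{b_i}$, let
$$F_T=e_i(X,Y)\wedge F_{T_1}(Y)\wedge\dots\wedge F_{T_{b_i}}(Y).$$
By induction, $F_T$ fails at the root of $T$, because the $k$-th child fails $F_{T_k}$.

Let $q_i$ be the maximum, over $T$ of height $i$, of the probability that $F_T$ fails at the root of a random tag of height $i$. This failure requires each of the $b_i$ independent children to fail one of $b_i$ conjuncts. Therefore
$$q_0=2^{-4},\qquad q_i\le(b_iq_{i-1})^{b_i}.\tag{1}$$
There are at most $N^2/2$ ordered pairs of objects from different classes. So if $q_h\le2^{-L}$, the sample is separated with probability at least $1-\delta$, and Lemma 2.4(ii) applies. The last claim of the theorem follows because, by acyclicity, every block of type $c$ is a $\tau$-block or a $\sigma_h$-block.

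It remains to choose the shape. Put $\ell_0=4$. While $\ell_i<L$, put
$$s_i=\lfloor\sqrt{\ell_i}\rfloor,\qquad b_{i+1}=\min\Big\{2^{s_i},\Big\lceil\frac{L}{\ell_i-s_i}\Big\rceil\Big\},\qquad \ell_{i+1}=b_{i+1}(\ell_i-s_i).$$
Let $h$ be the first index with $\ell_h\ge L$. By (1), $q_i\le2^{-\ell_i}$. Also $\ell_h<L+\ell_{h-1}<2L$. Before the last step we have $b_{i+1}=2^{s_i}$, so the sequence runs $4,8,24,320,\dots$ and satisfies $\ell_{i+1}\ge2^{\sqrt{\ell_i}}$.

Let $n=\prod_ib_i$ be the number of leaves. Since $\sum_{3\le i<h}\ell_i^{-1/2}\le2/\sqrt{320}<1/5$,
$$\ell_h=4n\prod_{i<h}\Big(1-\frac{s_i}{\ell_i}\Big)\ge4n\cdot\frac12\cdot\frac34\cdot\frac56\cdot\frac45=n.$$
Thus $n\le2L$.

For the height, put $x_i=\ell_i^{1/4}$. Before the last step, $x_3\ge4$ and $x_{i+1}\ge2^{x_i^2/4}\ge2^{x_i}$ for $i\ge3$. If $h\ge4$, this gives $\mathrm{tow}(h-2)\le\ell_{h-1}<L$, so $h\le\log^*L+1$. If $h\le3$, the bound holds because $L\ge5$. ∎

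**Running Example** The constants are small. The shape $(4,4,2)$ has 32 leaves, and (1) gives $q_3\le2^{-46}$. Take any sample of the red-car problem that contains both classes and at most a million cars. With probability above $0.99$, every pruned classifier has error $1/2$. The blocks $F_T$ responsible have at most 43 literals, fewer than the longest features reported for RelF.

All $b_i$ are at least 2, so for fixed $\delta$ the tags have $O(\log N)$ facts and height at most $\log^*N+O(1)$. Both bounds are tight.

**Proposition 3.2** *Consider the red-car problem with $m$ examples of each class, noise template $\sigma_h$ and any tag distribution. Suppose that, with probability at least $1/2$, some run deletes $red(C)$. Then $h\ge\log^*m-5$. If all tags are trees with at most $n$ facts, then $n=\Omega(\log m)$.*

**Proof** Call two tags equivalent if the same blocks of type $c$ hold at their roots. Let $M$ be the number of equivalence classes that can occur. Among the $m$ red cars and one fixed negative car, at most $M$ are alone in their equivalence class. By symmetry, the negative car is alone with probability at most $M/(m+1)$. Otherwise (★) applies. Hence $M\ge(m+1)/2$.

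By induction there are at most $\mathrm{tow}(i+3)$ blocks of type $t_i$, so $M\le\mathrm{tow}(h+4)$. This gives the first claim. The part of a tree tag visible to blocks of type $c$ is a rooted tree with at most $n$ edges and 16 bits per node, since depth determines the edge predicates. Hence $M\le2^{O(n)}$. ∎

## 4. Threshold

From now on, the noise template $\sigma$ is arbitrary, except that it declares each predicate once. Its *width* $w$ is the largest number of $\sigma$-blocks of type $c$ none of which implies another. Fix such blocks $G_1,\dots,G_w$, and write $[w]=\{1,\dots,w\}$.

**Lemma 4.1** *For every $A\subseteq[w]$ there is a tag $T_A$ at whose root $G_j$ holds exactly when $j\notin A$. No block of type $c$ holds at any other term of $T_A$.*

**Proof** Join the blocks $G_i$, $i\notin A$, at their input variable and replace the variables by distinct constants. Each of these blocks holds at the root. Conversely, suppose that $G_j$ holds there. Its root literal maps to the root literal of some $G_i$ with $i\notin A$, and the rest of $G_j$ then maps into $G_i$. So $G_i$ implies $G_j$, and $i=j$. By acyclicity, the other terms have types different from $c$, so they are not inputs of any predicate declared with input type $c$. ∎

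The main step is a distribution-free fact about random points. Its Boolean case is a counterpart of the "disguised item" bounds in group testing (Aldridge, 2019; Coja-Oghlan et al., 2020; Bay et al., 2020). From those works we borrow the averaging of logarithms of probabilities and the extraction of independent events. For real coordinates, a point can be covered only by points below it. We handle this with a preliminary sample and with lists ordered by rank.

Put $\varphi(x)=-\ln(1-e^{-x})$ for $x>0$. This function is decreasing, and
$$\int_0^\infty\varphi=\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}6,\qquad\max_{x>0}x\varphi(x)=\max_{0<u<1}\ln u\,\ln(1-u)=(\ln2)^2.$$

**Lemma 4.2** *Fix $\eta>0$ and let $\kappa=\pi^2/6$. Let $P$ and $Q$ be independent samples, each of $m\ge(1+\eta)\kappa w/\ln w$ independent points from one distribution on $\mathbb R^w$. With probability $1-o(1)$ as $w\to\infty$, uniformly in the distribution, some $y\in Q$ satisfies*
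$$y_j\ge\min_{x\in P}x_j\quad\text{for all }j\in[w].\tag{2}$$
*For distributions on $\{0,1\}^w$, the same holds with $\kappa=(\ln2)^2$.*

**Proof** By monotonicity, assume $m=\lceil(1+\eta)\kappa w/\lambda\rceil$, where $\lambda=\ln w$. Fix $\gamma,\theta\in(0,1/4)$ with $(1+\eta)(1-2\gamma)(1-3\theta)>1$.

*Step 1: few coordinates matter for each point.* Let $P_0$ be the first $\lfloor\gamma m\rfloor$ points of $P$, and put
$$J(z)=\{j: z_j<\min_{x\in P_0}x_j\}.$$
For an independent point $z$, symmetry gives $\Pr[j\in J(z)]\le1/(\gamma m)$. So $\mathbb E|J(z)|=O(\lambda)$.

Draw a pool of $n=\lceil w\lambda\rceil$ further independent points. Call a pool point *light* if $|J(z)|\le\lambda^2$. By two applications of Markov's inequality, with probability $1-o(1)$ all but $n/\sqrt\lambda$ pool points are light.

Put $\alpha=(1-2\gamma)m/n=\Theta(\lambda^{-2})$. Independently give each pool point the mark $\mathsf P$ with probability $\alpha$, the mark $\mathsf Q$ with probability $\alpha$, and no mark otherwise. Generate $P\setminus P_0$ and $Q$ by taking the correspondingly marked points first and fresh points afterwards. This gives the right joint distribution. With probability $1-o(1)$, neither mark occurs more than $(1-\gamma)m$ times, so all marked points are used.

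From here on, fix $P_0$ and a pool with at most $n/\sqrt\lambda$ points that are not light. Only the marks are random.

*Step 2: many points are cheap to cover.* For each $j$, let $\Lambda_j$ list the light points with $j\in J(z)$ in increasing order of $z_j$, breaking ties arbitrarily. Let $\rho_j(z)$ be the number of predecessors of $z$ in $\Lambda_j$. A light point is *regular* if $\rho_j(z)\ge1$ for all $j\in J(z)$. At most $w=o(n)$ light points are not regular. For regular $z$, put
$$\mathrm{cost}(z)=\sum_{j\in J(z)}\varphi(\alpha\rho_j(z)).$$
Each list contributes at most $\sum_{\rho\ge1}\varphi(\alpha\rho)\le\kappa/\alpha$ to the total cost. So the total is at most
$$\frac{\kappa w}{\alpha}\le\frac{n\lambda}{(1+\eta)(1-2\gamma)}<(1-3\theta)n\lambda.\tag{3}$$
Call a regular point *cheap* if its cost is at most $(1-2\theta)\lambda$. By (3), at most $n(1-3\theta)/(1-2\theta)\le(1-\theta)n$ regular points are not cheap. Hence, for large $w$, at least $\theta n/2$ points are cheap.

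*Step 3: independent trials.* Let $r=\lceil\lambda/\alpha\rceil$. For cheap $z$ and $j\in J(z)$, let $K_j(z)$ consist of the $\min(\rho_j(z),r)$ points immediately before $z$ in $\Lambda_j$. Let $\mathcal E_z$ be the event that $z$ is marked $\mathsf Q$ and every $K_j(z)$ contains a point marked $\mathsf P$. On this event $z$ satisfies (2): the sets $K_j(z)$ handle the coordinates in $J(z)$, and $P_0$ handles the rest.

A set of $k$ points contains the mark $\mathsf P$ with probability at least $1-e^{-\alpha k}=e^{-\varphi(\alpha k)}$. Increasing events of independent bits are positively correlated (Harris, 1960), and $z$ lies in no $K_j(z)$. Since $\varphi(\alpha r)\le\varphi(\lambda)=O(1/w)$, for large $w$ we obtain
$$\Pr[\mathcal E_z]\ge\alpha\exp\big(-\mathrm{cost}(z)-\lambda^2\varphi(\lambda)\big)\ge\tfrac12\alpha w^{-1+2\theta}.$$

The event $\mathcal E_z$ depends only on the marks in $D(z)=\{z\}\cup\bigcup_jK_j(z)$. This set has at most $\Delta=1+\lambda^2r=O(\lambda^5)$ elements. A point lies in at most $\lambda^2$ lists and serves at most $r$ successors in each, so it belongs to at most $\Delta$ sets $D(z)$.

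We can therefore greedily choose at least $\theta n/(2\Delta^2)$ cheap points with disjoint sets $D(z)$. Their events are independent, and their probabilities sum to at least
$$\frac{\theta\alpha n\,w^{-1+2\theta}}{4\Delta^2}=\Omega\big(w^{2\theta}/\lambda^{11}\big)\to\infty.$$
So one of them occurs with probability $1-o(1)$.

*The Boolean case.* All points of $\Lambda_j$ now have $z_j=0$, so any of them can serve any other. Read each list cyclically and put $\rho_j(z)=|\Lambda_j|-1$. At most $w$ light points are alone in a list. A list of length $\rho+1\ge2$ contributes at most
$$(\rho+1)\varphi(\alpha\rho)\le\frac{(\ln2)^2}{\alpha}+\varphi(\alpha)=\frac{(\ln2)^2+o(1)}{\alpha}.$$
The strict inequality in (3) absorbs the $o(1)$, and the rest is unchanged. ∎

By *$w$ Boolean attributes* we mean $w$ unary predicates of type $c$. By *$w$ ordinal attributes* we mean tags that give a car $w$ values in $[w]$, described by the unary predicates "value $j$ exceeds $i$". In the ordinal case only tags of this form are allowed, and $w$ counts the attributes.

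**Theorem 4.3** *Fix $\eta\in(0,1)$. Consider the red-car problem with $m\ge1$ examples of each class and a noise template of width $w$ that declares each predicate once. The following hold with probability $1-o(1)$ as $w\to\infty$.*

*(i) If $m\le(1-\eta)(\ln2)^2w/\ln w$, then for a suitable $\nu$ every run deletes $red(C)$.*

*(ii) If $m\ge(1+\eta)(\pi^2/6)w/\ln w$, then for any given $\nu$ every run retains $red(C)$.*

*(iii) For $w$ Boolean attributes, both statements hold with the constant $(\ln2)^2$. For $w$ ordinal attributes, both hold with the constant $\pi^2/6$.*

**Proof** (i) We use a Bloom filter (Bloom, 1970). Let $g=\lceil(m+1)/\ln2\rceil+1$ and $k=\lfloor w/g\rfloor$. Then $(1-1/g)^{m+1}\ge1/2$, and $k\ge\log w$ for large $w$. Fix $k$ disjoint groups of $g$ indices. Each car $x$ receives the tag $T_{A_x}$, where $A_x$ contains one independent uniform index from each group. By Lemma 4.1, the objects are exactly the cars.

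Let $P'$ consist of the $m$ red cars and one other positive car. For a negative car $y$, the probability that $A_y\subseteq\bigcup_{x\in P'}A_x$ is at most $2^{-k}$. Otherwise some $G_j$ fails at $y$ and holds on $P'\supsetneq\mathrm{dom}^+(red)$.

For the other sign, fix a negative car $y_0$. A positive car $x$ has $A_x=A_{y_0}$ with probability at most $2^{-k}$. Otherwise some $G_j$ fails at $x$ and holds at $y_0$, while $\mathrm{dom}^-(red)$ is empty. So Lemma 2.4(i) applies, except with probability $4m2^{-k}\le4m/w=o(1)$.

(ii) By Dilworth's theorem, the $\sigma$-blocks of type $c$ split into $w$ chains under implication. Map a tag to the vector whose $j$-th entry counts the blocks of chain $j$ that hold at its root. Apply Lemma 4.2, with the red cars as $P$ and one car from each negative example as $Q$. If $y_j\ge x_j$, every block of chain $j$ that holds at $x$ also holds at $y$. So (2) implies the condition of (★).

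(iii) For Boolean attributes, use (i) and the Boolean case of Lemma 4.2. For ordinal attributes, the proof of (ii) applies to the $w$ chains of thresholds. It remains to prove deletion for $m\le(1-\eta)(\pi^2/6)w/\ln w$.

Let the values of each car $x$ form a uniformly random permutation $v_x$ of $[w]$. Take $P'$ as in (i). For a negative car $y$, the block "value $j$ exceeds $v_y(j)$" fails at $y$. It holds on $P'$ unless $\min_{x\in P'}v_x(j)\le v_y(j)$.

The entries of independent uniform permutations are negatively associated. In particular, decreasing events that depend on disjoint sets of entries occur together with probability at most the product of their probabilities (Joag-Dev & Proschan, 1983). So, given $v_y$, the probability that no $j$ works is at most
$$p=\prod_{i=1}^w\big(1-(1-i/w)^{m+1}\big).$$
This increases with $m$, so take the largest permitted $m$. Put $\beta=(m+1)/((1-\eta/2)w)$. For $i\le\eta w/2$ we have $(1-i/w)^{m+1}\ge e^{-\beta i}$. Since $\beta\to0$ and $\beta w\to\infty$,
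$$-\ln p\ge\sum_{1\le i\le\eta w/2}\varphi(\beta i)\ge\frac1\beta\int_\beta^{\beta\eta w/2}\varphi=\frac{\pi^2/6-o(1)}{\beta}\ge\ln w$$
for large $w$.

For the other sign, $v_x=v_{y_0}$ has probability $1/w!$. Otherwise $v_x(j)<v_{y_0}(j)$ for some $j$, which gives a block that fails at $x$ and holds at $y_0$. Again Lemma 2.4(i) applies, except with probability $4m/w$. ∎

**Running Example** In case (i), every pruned classifier has error $1/2$. In case (ii), $F^*$ is available. Each of the other two-literal features, of which there are at most $w^2$, is independent of the class and so is consistent with probability at most $4^{-m}$. Hence the shortest consistent available feature has error $0$ with probability $1-o(1)$. For Boolean and ordinal attributes, the error under the worst noise thus falls from $1/2$ to $0$ at a sharp threshold.

## 5. Sample Complexity

We now allow any distribution on examples with two cars, still labeled by $F^*$. This removes the factor $\ln w$. The lower bound adapts the hidden-labeling argument of Ehrenfeucht et al. (1989). Here the target is fixed and known, and only the distribution is hidden.

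**Theorem 5.1** *Let $\sigma$ declare each predicate once and have width $w\ge3$. Let $0<\varepsilon\le1/8$. Draw $m$ independent examples from a distribution on examples with two cars, labeled by $F^*$.*

*(i) Suppose $8\le m\le(w-2)/(16\varepsilon)$. For every randomized procedure that maps the sample to a run and a pruned classifier, there is a distribution on which its expected error is at least $\varepsilon$.*

*(ii) After every run, some available feature is consistent with the sample. If $m\ge C(w\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$, where $C$ is an absolute constant, then with probability at least $1-\delta$ all consistent features have error at most $\varepsilon$.*

**Proof** (i) Put $s_1=+$ and $s_2=-$, and choose the signs $s_3,\dots,s_w$ independently and uniformly. Example $I_j$ has two cars, each with a copy of $T_{\{j\}}$. One of them is red if $s_j=+$, and neither is red otherwise. Give $I_1$ and $I_2$ probability $(1-4\varepsilon)/2\ge1/4$ each, and give every other $I_j$ probability $4\varepsilon/(w-2)$.

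Fix $j\ge3$. With probability at least $1-2(3/4)^8-1/4\ge1/2$, the sample contains $I_1$ and $I_2$ but not $I_j$. It is separated, because $G_i$ fails at the cars of $I_i$ and at no other car. By Lemma 2.4(ii), $red(C)$ is deleted. Then neither the sample nor the values of the available features on $I_j$ depend on $s_j$, so the classifier errs on $I_j$ with probability $1/2$.

The expected error, averaged over the signs, is therefore at least $4\varepsilon\cdot\frac12\cdot\frac12=\varepsilon$. Some choice of signs attains this.

(ii) By Lemma 2.3, a retained set $\Gamma$ $+$-dominates $red(C)$. The feature $hasCar(C)\wedge\Gamma(C)$ is then consistent.

Suppose that conjunctions of blocks shatter $d$ cars. For each of these cars, some block fails there and holds at the others. These blocks are pairwise incomparable, so $d\le w+1$, counting $red(C)$.

The value of a feature on an example is the disjunction of its values on two cars. By Sauer's lemma, features realize at most $(2ed/(w+1))^{w+1}$ patterns on $d\ge w$ examples. Their VC dimension is thus $O(w)$, as in the standard argument for bags (Sabato & Tishby, 2012). The stated sample size is the bound of Blumer et al. (1989) for consistent hypotheses from a class of this dimension. ∎

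For a fixed error below $1/8$, the sample size from which learning after pruning always succeeds is therefore $\Theta(w)$. This is the order that suffices for an arbitrary consistent feature. Without relevancy pruning, a shortest consistent feature is one of at most $|\sigma|+1$ candidates, and $O(\log(|\sigma|/\delta)/\varepsilon)$ examples suffice.

**Running Example** Let $w_h$ be the width of $\sigma_h$, so that $w_0=16$. Graft distinct sets of equal size, taken from $w_h$ incomparable blocks, under $e_{h+1}$. By Lemma 4.1, the results are incomparable. Hence
$$w_{h+1}\ge\binom{w_h}{\lfloor w_h/2\rfloor}\ge2^{w_h/2},$$
and so $w_{h+1}/4\ge2^{w_h/4}$. Together with the count in Proposition 3.2, this gives
$$\mathrm{tow}(h+2)\le w_h\le\mathrm{tow}(h+3).$$
With a template of $h+18$ declarations, learning "some car is red" after pruning takes $\Omega(\mathrm{tow}(h+2))$ examples in the worst case.

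## 6. Other Rules

There is a simple repair: allow a deletion only when each dominating set has no more literals than the deleted block. The replacements in Lemma 2.3 then never increase size. So a consistent feature no longer than the target stays available, and a shortest one generalizes. We show that neither this rule nor any other of its kind can always keep the savings.

A *bottom-up rule* is a randomized procedure that selects blocks of type $c$ from the template and the labeled sample without reading the $hasCar$ facts. Every filter based on the syntax, sizes and domains of blocks is of this kind. The proof below uses the entropy bound for random access codes (Ambainis et al., 2002). We write $H_2$ for binary entropy.

**Theorem 6.1** *Let $\sigma$ declare each predicate once and have incomparable blocks $G_1,\dots,G_w$ of type $c$. Given $m\ge1$ and $0<\delta\le1/8$, extend it by $hasCar(-c)$ and by the template $\sigma_h$ of Theorem 3.1 for $N=2m$. There are distributions $D_1,\dots,D_w$, with $D_j$ labeled by $hasCar(C)\wedge G_j(C)$, such that the following hold for samples of size $m$.*

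*(i) Under each $D_j$, with probability at least $1-\delta-2^{1-m}$, every run retains at most $2m$ blocks of type $c$.*

*(ii) Suppose that, under each $D_j$, the best classifier over the features built from a bottom-up rule's selection has expected error at most $\varepsilon<1/2$. Then, under each $D_j$, the rule selects at least $(1-H_2(\varepsilon))w$ blocks in expectation.*

**Proof** Choose $A\subseteq[w]$ uniformly. An example has two objects, carrying $T_A$ and $T_{[w]\setminus A}$. Each also carries an independent random tag from Theorem 3.1. The label is an independent fair coin. Exactly one object satisfies $G_j$. Under $D_j$, that object is the only car if the label is positive, and the other object is the only car if it is negative.

(i) Both classes occur with probability $1-2^{1-m}$. Apply Theorem 3.1.

(ii) Without the $hasCar$ facts, the sample has the same distribution for all $j$. So does the selected set $S$.

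Fix $S$ and draw a new example from $D_j$. Its car carries $T_B$ for a uniform set $B$, and its label says whether $j\notin B$. Every feature built from $S$ is a function of the vector $Z\in\{0,1\}^S$ of truth values at the car. The distribution of $(B,Z)$ does not depend on $j$.

Let $\varepsilon_j(S)\le1/2$ be the least error in predicting from $Z$ whether $j\in B$. The $w$ bits of $B$ are independent, so Fano's inequality gives
$$|S|\ge I(B;Z)\ge\sum_{j=1}^w\big(1-H_2(\varepsilon_j(S))\big).$$
Take expectations, and use that $H_2$ is concave and increasing on $[0,1/2]$. ∎

**Example** Let $\sigma$ declare $hasLoad(+c,-l)$ and $2k$ attributes of loads. Let the $G_j$ be the blocks that require a load with $k$ given attributes. The targets have $k+2$ literals, so without pruning a sample of size $m$ polynomial in $k$ suffices. Relevancy pruning keeps at most $2m$ blocks of type $c$, while a bottom-up rule that generalizes must keep $\Omega\big(\binom{2k}{k}\big)$. Unlike the tags of Section 3, these examples have size exponential in $k$.

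## 7. Conclusions

The completeness of block-wise relevancy pruning cannot be strengthened to a guarantee of learning from polynomially many examples. Label-independent noise of logarithmic size and iterated-logarithmic depth already removes a two-literal target. For examples with two cars and templates that declare each predicate once, the width $w$ of the block order determines the cost: $\Theta(w/\log w)$ examples under the worst label-independent noise, and $\Theta(w)$ in general. Taking block sizes into account restores generalization, but in the worst case every bottom-up rule that generalizes keeps $\Omega(w)$ blocks.

These are worst-case results, and they do not conflict with the accuracies reported for RelF. They leave open how much can be pruned safely by rules that also examine the contexts in which a block may be used.
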